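# Parametric Inference: A Short Proof of the Complexity Bounds

Claude

*Autonomous unpublished manuscript*

A graphical model explains observed data by the most likely values of its hidden variables. This explanation depends on the parameters, which are seldom known exactly. How many explanations can occur as the parameters vary, and how long does it take to find them all?

The explanations correspond to the vertices of a Newton polytope, which is computed by the *polytope propagation algorithm* of [Pachter and Sturmfels, 2004a]. The main result of [Mihaescu, 2005, Theorems 5.3–5.5] is that, for a polynomial of degree $n$ with a $d$-dimensional Newton polytope, every polytope in this computation has at most $C_d\,n^{d(d-1)/(d+1)}$ vertices, and that the running time is bounded accordingly. There, as in [Pachter and Sturmfels, 2004b], the difficult step is supplied by the theorem of [Andrews, 1963] on the volume of lattice polytopes. That theorem has several proofs, none of which the survey [Bárány, 2008] regards as simple.

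We prove the vertex bound directly. Triangulate the boundary of the polytope, and at each vertex add up the integer normals of the adjacent simplices. These sums are distinct, because each is a weight vector for which its own vertex is the only optimum. Their total length is $O(n^{d-1})$, because each simplex is used $d$ times. Since there are few short integer vectors, there are few vertices.

Section 1 fixes the setting. Section 2 gives the proof, with the explicit constant $C_d=12d^2$, and deduces the running times. Section 3, which is not needed for the main result, shows that the same vectors prove Andrews' theorem in full.

## 1 Sum-product decompositions and their polytopes

Let $f$ be a polynomial of degree $n$ in $D$ variables. Its *Newton polytope* $\mathrm{NP}(f)$ is the convex hull of its exponent vectors. If $w$ is the vector of negative logarithms of the parameters, inference consists in minimizing $w\cdot x$ over $\mathrm{NP}(f)$. The *normal fan* $\mathcal N_{\mathrm{NP}(f)}$ groups the vectors $w$ by the face on which the minimum is attained. We put $d=\dim\mathrm{NP}(f)$ and assume $d\ge1$, since otherwise all our polytopes are points.

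A *sum-product decomposition* builds $f$ from monomials by additions and by multiplications by monomials, each intermediate result being used on the way to $f$. As in [Mihaescu, 2005], coefficients are positive, so nothing cancels. Polytope propagation follows the decomposition, using the rules

$$\mathrm{NP}(g+h)=\operatorname{conv}\bigl(\mathrm{NP}(g)\cup\mathrm{NP}(h)\bigr),\qquad \mathrm{NP}(p^{u}g)=u+\mathrm{NP}(g).$$

Each polytope is stored as a list of vertices, its *V-representation*.

Each rule either enlarges a polytope or translates it by a nonnegative vector. Hence every polytope in the computation has a nonnegative translate inside $\mathrm{NP}(f)$. In particular, it is a lattice polytope of dimension at most $d$ contained in

$$n\Delta_D=\{x\in\mathbb R^D_{\ge0}: x_1+\dots+x_D\le n\}.$$

## 2 Complexity of polytope propagation

Three quantities determine the running time:

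- (i) the number of vertices of each polytope;
- (ii) the cost of one polytope operation;
- (iii) the cost of passing from the final vertex list to the normal fan.

### 2.1 The number of vertices

Let $P\subset\mathbb R^d$ be a $d$-dimensional polytope, with $d\ge2$. Triangulate each facet without adding vertices. The triangulations of different facets need not match. For each resulting simplex $T=\operatorname{conv}(t_1,\dots,t_d)$, let $a_T$ be the cross product of its edges:

$$a_T\cdot x=\pm\det(t_2-t_1,\dots,t_d-t_1,x). \tag{1}$$

This is a nonzero normal to the facet containing $T$, and we choose the sign so that it points into $P$. The *weight* of a vertex $v$ is

$$w_v=\sum_{T\ni v}a_T .$$

If $P$ is a lattice polytope, then all $a_T$ and $w_v$ are integer vectors. Write $\pi_i$ for the projection that deletes the $i$th coordinate.

**Lemma 1**

(a) *Each vertex $v$ is the unique minimizer of $w_v\cdot x$ on $P$. In particular, the weights are distinct and nonzero.*

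(b) *For each $i$ we have $\sum_T|(a_T)_i|=2\,(d-1)!\,\operatorname{vol}_{d-1}(\pi_iP)$.*

*Proof* (a) For $x\in P$, every term of

$$w_v\cdot(x-v)=\sum_{T\ni v}a_T\cdot(x-v)$$

is nonnegative. Each facet through $v$ contains a simplex $T\ni v$. So the sum vanishes only if $x$ lies on all facets through $v$, that is, only if $x=v$.

(b) By (1), $|(a_T)_i|=(d-1)!\operatorname{vol}_{d-1}(\pi_iT)$. The sets $\pi_iT$ cover almost every point of $\pi_iP$ exactly twice, once from the top of $P$ and once from the bottom. $\square$

**Lemma 2** *A $d$-dimensional lattice polytope $P\subseteq n\Delta_d$, with $d\ge2$, has at most $12d^2\,n^{d(d-1)/(d+1)}$ vertices.*

*Proof* Let $M$ be the number of vertices. Each $\pi_iP$ lies in $n\Delta_{d-1}$, which has volume $n^{d-1}/(d-1)!$. Each simplex $T$ has $d$ vertices, so Lemma 1(b) gives

$$\sum_v|w_v|_1\le d\sum_T|a_T|_1\le 2d^2n^{d-1}.$$

At least half of the weights therefore have $\ell_1$-norm at most $R=4d^2n^{d-1}/M$. By Lemma 1(a), they are distinct nonzero integer points of $[-R,R]^d$. Thus $R\ge1$ and

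$$\frac M2\le(2R+1)^d\le(3R)^d=\left(\frac{12d^2n^{d-1}}{M}\right)^{d}.$$

It follows that $M^{d+1}\le 2(12d^2)^d\,n^{d(d-1)}\le(12d^2)^{d+1}n^{d(d-1)}$. $\square$

Now let $Q\subseteq n\Delta_D$ be any polytope in the computation, and let $e\le d$ be its dimension. If $e\le1$, then $Q$ has at most two vertices. Otherwise, consider the linear space parallel to the affine span of $Q$. The coordinate functions span its dual, so some $e$ of them form a basis of the dual. Keeping only these coordinates maps $Q$ bijectively and affinely onto an $e$-dimensional lattice polytope in $n\Delta_e$. (This reduction is the one used by Mihaescu.) Lemma 2 applies to the image, and its bound increases with the dimension. This answers (i).

**Theorem 3** *Let $f$ have degree $n$ in $D$ variables, and let $d=\dim\mathrm{NP}(f)$. No polytope arising in polytope propagation for $f$ has more than*

$$N=12d^2\,n^{d(d-1)/(d+1)}$$

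*vertices.*

If $n$ only bounds the degree in each variable separately, replace $n\Delta_d$ by $[0,n]^d$. The projections then have volume at most $n^{d-1}$, and the same proof gives the constant $12d\cdot d!$.

The principle that distinct integer vectors cannot all be short is the classical one in this subject. It was applied to the edges of polygons in [Jarník, 1926] and to facet normals in [Andrews, 1961]. Facet normals count facets, however, and further work is needed to count vertices. Andrews constructs an auxiliary lattice polytope with at least as many facets as $P$ has vertices. The proof of [Konyagin and Sevastyanov, 1984], recently reworked in [Dillon, 2026], applies the volume bound inductively in the lattice of each facet and combines the results by Hölder's inequality. A different route, through the approximation of a polytope by one with fewer vertices, is taken in [Reisner et al., 2001].

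Our contribution is to apply the principle to the vectors $w_v$, which count vertices directly. The vectors themselves are familiar in geometry processing as area-weighted vertex normals. It is also standard that a positive combination of the facet normals at a vertex exposes that vertex; see, for example, [Black, 2022]. We know of no earlier use of them for this bound.

### 2.2 A small example

Let $f=1+p_1^3+p_1^2p_2^2+p_2$. In cyclic order, the vertices of $\mathrm{NP}(f)$ are $(0,0)$, $(3,0)$, $(2,2)$, $(0,1)$. The edges leaving them have normals $a_T=(0,3)$, $(-2,-1)$, $(1,-2)$, $(1,0)$. Adding the two normals at each vertex gives the weights

$$(1,3),\quad(-2,2),\quad(-1,-3),\quad(2,-2).$$

The third weight, for instance, assigns the scores $0,-3,-8,-3$ to the four vertices, and so selects $p_1^2p_2^2$ as the explanation.

### 2.3 The running time

For (ii) and (iii) we follow Mihaescu and call general-purpose subroutines, none of which involves a bound on lattice polytopes. Time is measured in arithmetic operations.

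- **(A)** The convex hull of $m$ points, with all its faces, can be found in time $O(m)$ in the plane if the points are sorted lexicographically, and in time $O(m\log m)$ in $\mathbb R^3$ [Preparata and Shamos, 1985].
- **(B)** The feasibility of $m$ linear inequalities in $D$ unknowns can be decided in time $2^{O(D\log D)}m$ [Chazelle and Matoušek, 1996], a refinement of [Megiddo, 1984]. For integer data, it can also be decided in time polynomial in the bit length [Khachiyan, 1980].
- **(C)** For fixed $D\ge4$, the face lattice of the convex hull of $m$ points in $\mathbb R^D$ can be found in time $O(m^{\lfloor D/2\rfloor})$ [Chazelle, 1993].

By Theorem 3, a multiplication translates at most $N$ points and costs $O(DN)$. An addition must select the vertices of the convex hull of a list $X$ of at most $2N$ points. Call its cost $\nu_D(2N)$.

For $D=2$, keep all vertex lists sorted lexicographically. Translation preserves this order, and sorted lists merge in linear time, so (A) gives $\nu_2(2N)=O(N)$. For $D=3$, (A) gives $\nu_3(2N)=O(N\log N)$.

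For $D\ge4$, first delete repetitions from $X$ in time $O(DN^2)$. A point $x\in X$ is a vertex exactly when the system

$$w\cdot(y-x)\ge1\qquad(y\in X,\ y\ne x)$$

has a solution $w\in\mathbb R^D$. By (B), all these systems can be decided in total time $2^{O(D\log D)}N^2$. Their coefficients are integers of absolute value at most $n$, so they can also be decided in time polynomial in $N$, $D$ and $\log n$. If $d\ge2$, then $N\ge n^{2/3}$, so this is polynomial in $N$ and $D$. If $d=1$, we simply keep the lexicographically first and last points of $X$.

Multiplying by the number of operations, we arrive at the following result.

**Theorem 4** *Let $f$ and $N$ be as in Theorem 3. Suppose that the decomposition of $f$ has $k$ steps, each with at most $l$ additions and $l$ multiplications by a monomial. Then polytope propagation finds the V-representation of $\mathrm{NP}(f)$ in time*

- *$O(klN)$ if $D=2$;*
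- *$O(klN\log N)$ if $D=3$;*
- *$O(kl\,\nu_D(2N))$ if $D\ge4$, where $\nu_D(2N)$ may be taken to be $2^{O(D\log D)}N^2$, or alternatively a polynomial in $N$ and $D$.*

It remains to find the normal fan. Apply (A) or (C) once, to the at most $N$ vertices of $\mathrm{NP}(f)$. The cones of the fan correspond to the faces, with inclusions reversed. The cone of a face is generated by the inner normals of the facets containing it, together with the vectors $w$ for which $w\cdot x$ is constant on $\mathrm{NP}(f)$. So the fan can be read off from the face lattice, which settles (iii).

**Theorem 5** *Under the hypotheses of Theorem 4, the fan $\mathcal N_{\mathrm{NP}(f)}$ can be found in time $O(klN)$ if $D=2$, in time $O(klN\log N)$ if $D=3$, and in time $O(klN^2+N^{\lfloor D/2\rfloor})$ if $D\ge4$.*

In the last bound the dependence on $D$ is the same as in [Mihaescu, 2005]. The first term carries the factor $2^{O(D\log D)}$, and the second carries the constant of Chazelle's algorithm.

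## 3 From degree to volume

Andrews' theorem bounds the number of vertices by the volume of the polytope itself, with no enclosing simplex or cube. To prove it, we repeat the argument of Lemma 2 in a norm adapted to the polytope, using the classical device of a simplex of maximal volume.

Let $P\subset\mathbb R^d$ be a $d$-dimensional lattice polytope with $M$ vertices, where $d\ge2$. Translate it so that $0$ is a vertex. Among all matrices whose columns are $d$ vertices of $P$, choose $B$ with $\delta=|\det B|$ largest. Then $0<\delta\le d!\operatorname{vol}(P)$, and Cramer's rule gives $B^{-1}P\subseteq[-1,1]^d$. Define

$$\|a\|=|B^{\mathsf T}a|_1,\qquad K_r=\{a:\|a\|\le r\},\qquad\text{so that}\quad\operatorname{vol}(K_r)=\frac{(2r)^d}{d!\,\delta}.$$

By (1), the normal of the simplex $B^{-1}T$ is $\pm B^{\mathsf T}a_T/\delta$. Lemma 1(b), applied to $B^{-1}P$, therefore gives $\sum_T\|a_T\|\le2^d\,d!\,\delta$. Each simplex has $d$ vertices, so at least $M/2$ vertices $v$ satisfy

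$$\sum_{T\ni v}\|a_T\|\le R,\qquad\text{where } R=\frac{2^{d+1}\,d\cdot d!\,\delta}{M}. \tag{2}$$

By Lemma 1(a), their weights are distinct integer points of $K_R$.

To count the integer points of $K_R$, fix one vertex $v$ satisfying (2). The facet normals at a vertex span $\mathbb R^d$, so we can choose $d$ linearly independent vectors $a_T$ with $T\ni v$. By (2), the half-open parallelepiped $\Pi$ that they span has diameter at most $R$ in our norm. Its translates by the lattice they generate tile $\mathbb R^d$, and each tile contains exactly $\operatorname{vol}(\Pi)$ integer points. The tiles that meet $K_R$ lie in $K_{2R}$. Hence

$$\frac M2\le|K_R\cap\mathbb Z^d|\le\operatorname{vol}(K_{2R})=\frac{(4R)^d}{d!\,\delta}.$$

Substituting the value of $R$ gives

$$M^{d+1}\le(2^{d+3}\,d\cdot d!)^d\,\delta^{d-1}.$$

Since $\delta\le d!\operatorname{vol}(P)$, and the case $d=1$ is trivial, we have proved the result quoted as Theorem 5.1 in [Mihaescu, 2005].

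**Theorem 6** [Andrews, 1963] *A $d$-dimensional lattice polytope $P\subset\mathbb R^d$ has at most $c_d\operatorname{vol}(P)^{(d-1)/(d+1)}$ vertices, where $c_d$ depends only on $d$.*

**Conclusions:** Theorems 3, 4 and 5 are Theorems 5.3, 5.4 and 5.5 of [Mihaescu, 2005], with the unspecified constant $C_d$ replaced by $12d^2$. They follow from one observation: every vertex is the unique optimum for some integer weight vector, and these vectors can be chosen with total length $O(n^{d-1})$. The proof needs no induction on the dimension, auxiliary polytope, isoperimetric inequality or approximation theorem.
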